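\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{A power-law lower bound on the size of nearly lossless LMIs in constrained robust control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we ask how large a linear matrix inequality (LMI), affine in the initial state, must be in order to recover the robustly feasible set of a fixed linear plant up to a factor $1-\eps$. For one uncertain time step, an exact LMI exists. We prove that two steps require size at least $\eps^{-1/15}$ for small $\eps$. This holds for almost every plant whose state matrix depends affinely on at least $23$ parameters in a ball, provided that the constrained output and the state have sufficiently high dimension. The exponent approaches $1/4$ as the number of parameters grows. For every exponent below $1/8$, we also construct a plant with only an additive disturbance and one quadratic constraint that obeys such a bound. The bounds need no complexity assumption and apply to every choice of multipliers, Lyapunov functions and auxiliary variables. They rest on a quantitative version of Scheiderer's theorem that some convex semialgebraic sets have no LMI description.
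\end{abstract}

\section{INTRODUCTION}
\label{sec:1}

In this paper, we study the price of removing conservatism from convex formulations of constrained robust control. This price matters in robust model predictive control (MPC), where the formulation is solved at every time step.

Most robust MPC schemes describe a set of admissible initial states by linear matrix inequalities (LMIs) or special cases of them. Examples are the scheme of Kothare et al.~\cite{kothare}, minimax MPC \cite{lofberg}, tube MPC \cite{langson} and disturbance feedback \cite{goulart}. Gramlich, Scherer, H\"aring and Ebenbauer \cite{source} optimize jointly over time-varying policies, Lyapunov functions and multipliers. They prove that their LMIs preserve strict feasibility in the absence of uncertainty, and they note that this result does not carry over to uncertain systems. This raises the question whether a better convexification could be lossless, or could at least reach a loss $\eps$ at a cost polynomial in $\log(1/\eps)$.

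There are reasons to hope for the latter. Robust LMI problems admit asymptotically exact relaxations \cite{schererhol}. Moreover, a set without an exact description may have very small approximate ones. The disc is approximated by $O(\log(1/\eps))$ linear inequalities with auxiliary variables \cite{btn}, and the logarithm has similarly small LMI approximations \cite{fsp}. We show that robustly feasible sets behave differently: there are fixed plants for which every LMI formulation with loss $\eps$ has size at least a power of $1/\eps$.

Table~\ref{tab:1} compares this statement with known obstructions. NP-hardness results \cite{nemirovskii} concern plants of growing dimension. The lower bounds on LMI size of Lee, Raghavendra and Steurer \cite{lrs} and their successors \cite{kotharilin,ghr} also obtain their growth from the dimension. So do the bounds of \cite{fawzipoly,songparrilo}, which are restricted to linear inequalities or small LMI blocks. Stengle \cite{stengle} proves slow convergence in fixed dimension, but for one particular hierarchy. Obstructions to the exact convexification of control problems are studied in \cite{obstructions}.

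The closest earlier work is Scheiderer's disproof of the Helton--Nie conjecture \cite{scheiderer}, together with Fawzi's analytic version of the argument \cite{fawzisep}. These works show that certain convex semialgebraic sets have no exact LMI description, but they give no rate. We are not aware of an earlier lower bound of order $\eps^{-\kappa}$ for a fixed convex semialgebraic set and unrestricted LMIs.

We take from \cite{scheiderer,fawzisep} the idea of translating a nonnegative form that is not a sum of squares to a point where the certificate is smooth. The new difficulty is that an approximate certificate may oscillate on scales that shrink with $\eps$. We remove these oscillations by averaging over parallel affine subspaces, and we then bound the distance to the singularities of the averaged certificate in terms of its size.

Section~\ref{sec:2} defines the problem and recalls the case in which an exact LMI exists. Section~\ref{sec:3} proves the lower bound for parametric uncertainty, and Section~\ref{sec:4} treats additive disturbances. Section~\ref{sec:5} draws the consequences for receding horizon control. The analytic core of the argument is in the Appendix.

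\begin{table}
\caption{Obstructions to lossless convexification. The columns state whether the dimension is fixed, whether LMIs of any structure are covered, and whether a rate is obtained as $\eps\to0$ for one fixed problem.}
\label{tab:1}
\centering
\begin{tabular}{@{}l|lll@{}}
\toprule
result & fixed dim. & all LMIs & rate\\
\midrule
Size bounds \cite{lrs,kotharilin} & No & Yes & No\\
Small blocks \cite{fawzipoly,songparrilo} & No & No & No\\
Degree bounds \cite{stengle} & Yes & No & Yes\\
No exact LMI \cite{scheiderer,fawzisep} & Yes & Yes & No\\
This paper & Yes & Yes & Yes\\
\bottomrule
\end{tabular}
\end{table}

\section{The lossless one-step case}
\label{sec:2}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Consider the uncertain system
\begin{equation}
x_{k+1}=A(\delta_k)x_k+Bu_k,\quad A(\delta)=A_0+\sum_{i=1}^q\delta^iA_i,
\label{eq:plant}
\end{equation}
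where $x_k\in\R^n$ and the time-varying parameter $\delta_k\in\R^q$ satisfies $|\delta_k|\le1$. This is a linear fractional model with $z_k=x_k$ and $w_k=\delta_k\otimes z_k$. The constraints are
\begin{equation}
|Cx_k|\le1\ \ (k\le N),\qquad |Du_k|\le1\ \ (k<N),
\label{eq:constraints}
\end{equation}
with $C\in\R^{n_v\times n}$ and any matrix $D$. The \emph{robustly feasible set} $\cS_N$ consists of all $x_0$ from which some policy satisfies \eqref{eq:constraints} for every uncertainty sequence. Here, $u_k$ may be any function of $x_0$ and of the uncertainty before time $k$, and $N=\infty$ is allowed. The set $\cS_N$ is convex and symmetric.

A set $\cF\subseteq\R^n$ has an \emph{LMI description of size $r$} if
\begin{equation}
\cF=\{x\mid \exists\zeta:\ L(x,\zeta)\succeq0,\ E(x,\zeta)=0\},
\label{eq:lmi}
\end{equation}
where $L$ and $E$ are affine and $L$ takes values in the symmetric $r\times r$ matrices. Several LMIs are stacked diagonally, so linear and convex quadratic constraints are included. The dimension of $\zeta$, the coefficients and the offline effort for finding them are unrestricted. We call $\cF$ \emph{$\eps$-lossless} for $\cS$ if
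\[
(1-\eps)\cS\subseteq\cF\subseteq\cS,
\]
and we denote the least size of such a description by $r(\cS,\eps)$.

Without uncertainty and for finite $N$, the relations \eqref{eq:plant} and \eqref{eq:constraints} are themselves an exact description. It is well known that one uncertain step can also be handled exactly \cite{elghaoui}.

\begin{proposition}
\label{prop:one}
The set $\cS_1$ has an LMI description.
\end{proposition}
\begin{proof}
Let $v=C(A_0x+Bu)$, and let $V$ have the columns $CA_1x,\ldots,CA_qx$. By the $S$-lemma and a Schur complement, $|v+V\delta|\le1$ holds for all $|\delta|\le1$ if and only if
\[
\begin{pmatrix}1-\lambda&0&v^\top\\0&\lambda I&V^\top\\v&V&I\end{pmatrix}\succeq0
\]
for some $\lambda$. It remains to add $|Cx|\le1$ and $|Du|\le1$.
\end{proof}

\begin{remark}
\label{rem:upper}
For any horizon, $r(\cS_N,\eps)=O(\eps^{-(n-1)/2})$. Indeed, the closure of $\cS_N$ is the sum of a subspace and a compact symmetric convex set, and the latter is approximated by a polytope with this many vertices \cite{bronshtein}.
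\end{remark}

Our lower bounds start from the factorization theorem of \cite{gpt}, which we need in the following form.

\begin{proposition}
\label{prop:factor}
Let $\cF\ne\emptyset$ have an LMI description of size $r$. Then there are matrices $Y_x\succeq0$ and $Q_\ell\succeq0$ of order $r+1$ such that
\[
\ell(x)=\tr(Q_\ell Y_x)
\]
for all $x\in\cF$ and all affine functions $\ell$ that are nonnegative on $\cF$.
\end{proposition}
\begin{proof}
Let $Z$ be the set of feasible pairs $z=(x,\zeta)$ in \eqref{eq:lmi}, and let $z_0$ lie in its relative interior. Then $\ker L(z_0)\subseteq\ker L(z)$ for all $z\in Z$, and hence on the affine hull of $Z$. Let $L'$ be the compression of $L$ to the range of $L(z_0)$. Within its affine hull, $Z$ is described by $L'\succeq0$, and $L'(z_0)\succ0$. Strong duality gives $\ell(x)=\tr(Q'L'(z))+b$ on this hull, with $Q'\succeq0$ and $b\ge0$. Take $Q_\ell=\diag(Q',b)$ and $Y_x=\diag(L'(x,\zeta),1)$ for one feasible $\zeta$, padded with zeros if necessary.
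\end{proof}

\section{The multi-step case with parametric uncertainty}
\label{sec:3}

Choi \cite{choi} constructed a nonnegative biquadratic form on $\R^3\times\R^3$ that is not a sum of squares. The sums of squares of bounded degree form a closed cone \cite{bpt}. Adding a small multiple of $|z|^2|z'|^2$ therefore gives a biquadratic form $M$ which is not a sum of squares and satisfies
\begin{equation}
M(z,z')=(z\otimes z')^\top M_0(z\otimes z')\ge c_M|z|^2|z'|^2,
\label{eq:choi}
\end{equation}
with a symmetric matrix $M_0$ and $c_M>0$. We fix $M$ and regard it as a quartic form on $\R^6$.

For an even integer $h\ge6$, we set $p=2h+7$ and define
\begin{equation}
f_{\Theta,\tau}(\xi)=M(y-\Theta s-\tau),\qquad \xi=(y,s),
\label{eq:f}
\end{equation}
on the parameter ranges
\begin{align*}
\xi\in\Xi&:=[-1,p+1]^6\times[0,1]^p,\\
(\Theta,\tau)\in\Omega&:=[0,1]^{6\times p}\times[-1,1]^6.
\end{align*}
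The following theorem is our main tool.

\begin{theorem}
\label{thm:core}
Let $0<\kappa<(h-4)/(4h+4)$. For all sufficiently small $\eps>0$, the following holds. If matrices $Q(\xi)\succeq0$ and $Y(\Theta,\tau)\succeq0$ of order $r$ satisfy
\begin{equation}
\bigl|\tr\bigl(Q(\xi)Y(\Theta,\tau)\bigr)-f_{\Theta,\tau}(\xi)\bigr|\le\eps
\label{eq:approx}
\end{equation}
on $\Xi\times\Omega$, then $r>\eps^{-\kappa}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:2}.
\end{proof}

To apply this result to \eqref{eq:plant}, let $q\ge23$, let $h$ be the largest even integer with $2h+11\le q$, and set
\[
\kappa_q:=\frac{h-4}{4h+4}.
\]
Then $\kappa_q\ge1/14$, and $\kappa_q\to1/4$ as $q\to\infty$. For finite $N$, let $O_N$ be the matrix with the block rows
\[
CA_{i_1}\cdots A_{i_j},\qquad 0\le j\le N,\quad i_1,\ldots,i_j\in\{0,\ldots,q\}.
\]
It has $n_N:=n_v\sum_{j=0}^N(q+1)^j$ rows.

\begin{theorem}
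\label{thm:param}
Let $q\ge23$, $n_v\ge q^2$, $2\le N<\infty$ and $0<\kappa<\kappa_q$. If $O_N$ has full row rank, then
\begin{equation}
r(\cS_N,\eps)\ge\eps^{-\kappa}\quad\text{for all sufficiently small }\eps>0.
\label{eq:bound}
\end{equation}
If $n\ge n_N$, the rank condition holds for almost every $(A_0,\ldots,A_q,C)$. Moreover, there is one plant with $n=n_2$ for which \eqref{eq:bound} holds for all $2\le N\le\infty$. The matrices $B$ and $D$ are arbitrary throughout.
\end{theorem}

\begin{proof}
We first derive inequalities that hold on $\cS_N$. For $a,b\in\R^q$, define
\[
X_x(a,b):=\sum_{i,j=1}^q a_ib_j\,CA_iA_jx.
\]
Under any policy,
\[
Cx_2=CA(\delta_1)A(\delta_0)x_0+CA(\delta_1)Bu_0+CBu_1.
\]
The second term does not depend on $\delta_0$, and the third does not depend on $\delta_1$. For unit vectors $a,b$, take $\delta_1=\sigma a$ and $\delta_0=\sigma'b$, multiply by $\sigma\sigma'$, and average over $\sigma,\sigma'\in\{-1,1\}$. The result is $X_{x_0}(a,b)$. Hence $|X_x(a,b)|\le|a||b|$ for all $x\in\cS_N$ and all $a,b$.

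For $\xi=(y,s)\in\Xi$, choose
\begin{equation}
a=(1,y_1,y_2,y_3,s),\qquad b=(1,y_4,y_5,y_6,s),
\label{eq:ab}
\end{equation}
padded with zeros to length $q\ge p+4$. We identify $\R^q\otimes\R^q$ with a coordinate subspace of $\R^{n_v}$. Then
\[
\ell_\xi(x):=|a|^2|b|^2-(a\otimes b)^\top X_x(a,b)
\]
is affine in $x$ and nonnegative on $\cS_N$.

Next, we construct points of $\cS_N$. For $(\Theta,\tau)\in\Omega$, there are uniformly bounded matrices $E_1,E_2\in\R^{3\times q}$ such that $(E_1a,E_2b)=y-\Theta s-\tau$ for the vectors \eqref{eq:ab}. Set
\[
\Phi:=(E_1\otimes E_2)^\top M_0(E_1\otimes E_2).
\]
For arbitrary $a,b\in\R^q$ and $v=a\otimes b$, \eqref{eq:choi} gives
\[
|\Phi v|^2\le c\,|E_1a|^2|E_2b|^2\le\frac{c}{c_M}\,v^\top\Phi v,
\]
where $c$ does not depend on $(\Theta,\tau)$. With $c_0=c_M/c$, it follows that $|(I-c_0\Phi)v|\le|v|$.

By the rank condition, there is a state $x=x(\Theta,\tau)$ with
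\[
CA_iA_jx=(I-c_0\Phi)(e_i\otimes e_j),\qquad i,j=1,\ldots,q,
\]
for which all other blocks of $O_Nx$ vanish. From this state, the input $u=0$ yields $Cx_2=(I-c_0\Phi)(\delta_1\otimes\delta_0)$ and $Cx_k=0$ for all other $k\le N$. Thus $x(\Theta,\tau)\in\cS_N$.

Now let $\cF$ be $\eps$-lossless and of size $r$. It contains the points $(1-\eps)x(\Theta,\tau)$, each $\ell_\xi$ is nonnegative on it, and
\[
\ell_\xi\bigl((1-\eps)x(\Theta,\tau)\bigr)=(1-\eps)c_0f_{\Theta,\tau}(\xi)+\eps|a|^2|b|^2 .
\]
After division by $(1-\eps)c_0$, Proposition~\ref{prop:factor} gives \eqref{eq:approx} with order $r+1$ and error $O(\eps)$. Theorem~\ref{thm:core}, applied with an exponent between $\kappa$ and $\kappa_q$, proves \eqref{eq:bound}.

Finally, let the state consist of blocks $x[\omega]\in\R^{n_v}$ indexed by the words $\omega$ of length at most $N$ over $\{0,\ldots,q\}$. Let $Cx$ be the block of the empty word. Set $(A_jx)[\omega]=x[\omega j]$ if $\omega$ has length less than $N$, and $(A_jx)[\omega]=0$ otherwise. Then $O_N=I$. Padding with zeros shows that, for $n\ge n_N$, some maximal minor of $O_N$ is a nonzero polynomial in the data. It is therefore nonzero almost everywhere.

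For the plant built from words of length at most two, all products of three matrices $A_i$ vanish. Hence the states $x(\Theta,\tau)$ lie in $\cS_\infty$, and the argument applies to every $2\le N\le\infty$.
\end{proof}

In particular, these sets have no exact LMI description, so Proposition~\ref{prop:one} does not extend to two steps. Together with Remark~\ref{rem:upper}, we obtain $r(\cS_N,\eps)=\eps^{-\Theta(1)}$. Auxiliary variables and matrix constraints can thus improve on a list of vertices only in the exponent.

\begin{remark}
The same argument applies outside control. Let $\cS$ be the set of quartic forms $g$ on $\R^{26}$ with $|g(v)|\le|v|^4$. Take $h=6$, so that $\xi\in\R^{25}$, and let $\tilde f_{\Theta,\tau}$ be the homogenization of $f_{\Theta,\tau}$. For small $c_0>0$, the forms $|v|^4-c_0\tilde f_{\Theta,\tau}(v)$ lie in $\cS$. Testing them against the inequalities $g(1,\xi)\le|(1,\xi)|^4$ gives $r(\cS,\eps)\ge\eps^{-1/15}$ for small $\eps$.
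\end{remark}

\section{The infinite horizon case with additive disturbances}
\label{sec:4}

One might attribute Theorem~\ref{thm:param} to the products of uncertain parameters. We now show that the obstruction also occurs for
\begin{equation}
x_{k+1}=Ax_k+B_ww_k,\qquad |w_k|\le1,\quad |Cx_k|\le1.
\label{eq:additive}
\end{equation}
This is the situation of tube MPC once the feedback gain is fixed. The set $\cS_N$ is defined as before, now without an input.

\begin{theorem}
\label{thm:additive}
For every $0<\kappa<1/8$, there is a plant \eqref{eq:additive} with nilpotent $A$ such that the origin lies in the interior of $\cS_\infty$ and $r(\cS_\infty,\eps)\ge\eps^{-\kappa}$ for all sufficiently small $\eps>0$.
\end{theorem}

\begin{proof}
Choose an even $h$ and $\kappa'$ with $2\kappa<\kappa'<(h-4)/(4h+4)$. The letter $c$ denotes constants that depend only on the construction. We design the plant so that its worst-case disturbance sequences encode the monomials of $\xi$.

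\emph{Encoding.} Let $\mathbf m(\xi)$ have the entries $c_1\xi^\alpha$, where $\xi^\alpha$ runs through the monomials of degrees one to four. Choose $c_1>0$ such that $|\mathbf m|\le1$ on $\Xi$. Consider a variable $v=(\mu,\sigma)$, where $\mu$ has the dimension of $\mathbf m$ and $\sigma\in\R$. For each monomial of degree at least two, fix a factorization $\xi^\alpha=\xi^{\alpha'}\xi_i$ and form the polynomial $c_1\mu_\alpha-\mu_{\alpha'}\mu_{e_i}$. Call these polynomials $g_2,\ldots,g_L$, and set $g_1=0$.

For small $c_2>0$, there are affine maps $\Lambda_j$ into a common space $\R^l$ with
\begin{equation}
|\Lambda_j(v)|^2=\tfrac12(1+|v|^2)+c_2g_j(v),
\label{eq:Lambda}
\end{equation}
because the right side is a positive definite form in $(1,v)$. We take $\Lambda_1(v)=(1,v)/\sqrt2$. The map $\Lambda=(\Lambda_1,\ldots,\Lambda_L)$ is injective, and its image $\cA$ is an affine subspace that misses the origin.

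Let $\cW$ be the product of $L$ unit balls of $\R^l$, and define
\[
e(w):=L-|w|^2+\tfrac12\dist(w,\cA)^2 .
\]
Then $e\ge0$ on $\cW$. For $\xi\in\Xi$, the point
\[
w(\xi):=\Lambda\Bigl(\mathbf m(\xi),\sqrt{1-|\mathbf m(\xi)|^2}\Bigr)
\]
lies in $\cW$ and satisfies $e(w(\xi))=0$.

Let $a\ne0$ be the point of $\cA$ nearest to the origin. The quadratic function $e$ is strictly concave, and its gradient vanishes at $-a$. Therefore
\begin{equation}
e(w)=R^2-|w+a|_\Gamma^2,\qquad R^2=L+|a|^2,
\label{eq:e}
\end{equation}
where $|w|_\Gamma=|\Gamma w|$ for an invertible matrix $\Gamma$. We write $\langle\cdot,\cdot\rangle_\Gamma$ for the associated inner product. Averaging $e(w)\ge0$ and $e(-w)\ge0$ gives
\begin{equation}
|w|_\Gamma^2\le R^2-|a|_\Gamma^2\qquad\text{on }\cW.
\label{eq:margin}
\end{equation}

\emph{The plant.} The state consists of a shift register $d=(d_1,\ldots,d_L)$ with $d_j\in\R^l$ and a delay line $\pi_0,\ldots,\pi_L\in\R^{lL}$. Its dynamics are
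\[
d_1^+=w_k,\quad d_{j+1}^+=d_j,\quad \pi_0^+=0,\quad \pi_{j+1}^+=\pi_j,
\]
and $Cx=\Gamma(d+\pi_L)/R$. The matrix $A$ is nilpotent, so \eqref{eq:margin} shows that the origin is interior to $\cS_\infty$.

Consider the initial states whose only nonzero block is $\pi_0=\pi$. At time $L$, we have $\pi_L=\pi$, and $d$ ranges over $\cW$. At all other times, $\pi_L=0$ and $d\in\cW$. Such a state thus lies in $\cS_\infty$ if and only if $\pi$ lies in
\[
\cK:=\{\pi\mid |w+\pi|_\Gamma\le R\ \ \forall w\in\cW\}.
\]
Restricting \eqref{eq:lmi} to a subspace does not increase its size, so $r(\cS_\infty,\eps)\ge r(\cK,\eps)$. Since $|w(\xi)+a|_\Gamma=R$, the Cauchy--Schwarz inequality shows that
\[
\ell_\xi(\pi):=\langle w(\xi)+a,\,a-\pi\rangle_\Gamma\ge0\qquad\text{on }\cK.
\]

\emph{Feasible points.} A polynomial $f$ of degree at most four is an affine function of $\mathbf m(\xi)$. Substituting $\mu$ for $\mathbf m(\xi)$ defines an affine function of $\Lambda(\mu,\sigma)\in\cA$. Since $-a\notin\cA$, this function has an affine extension that vanishes at $-a$. We write the extension as $\varphi_f(w)=\langle w+a,\Delta_f\rangle_\Gamma$ and choose $\Delta_f$ linearly in $f$. For $f=f_{\Theta,\tau}$, the vectors $\Delta_f$ are uniformly bounded, and we claim that
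\begin{equation}
\varphi_f(w)\ge-c\sqrt{e(w)}\qquad\text{on }\cW.
\label{eq:errorbound}
\end{equation}

Indeed, put $e=e(w)$, which is bounded on $\cW$. The point $\Lambda(v)\in\cA$ nearest to $w$ has distance at most $\sqrt{2e}$ from $w$. Each block of $w$ has squared norm in $[1-e,1]$. Hence $v$ is bounded and $\bigl||\Lambda_j(v)|^2-1\bigr|\le c\sqrt e$ for all $j$. Subtracting the case $j=1$ in \eqref{eq:Lambda} gives $|g_j(v)|\le c\sqrt e$. With $\xi_i=\mu_{e_i}/c_1$, induction on the degree yields $|\mu-\mathbf m(\xi)|\le c\sqrt e$. Since $f$ is nonnegative on the whole space, \eqref{eq:errorbound} follows.

Set $\pi_f=a-\sqrt\eps\,\Delta_f$. By \eqref{eq:e} and \eqref{eq:errorbound}, every $w\in\cW$ satisfies
\[
|w+\pi_f|_\Gamma^2\le R^2-e+c\sqrt{\eps e}+c\eps\le R^2+c\eps .
\]
By convexity and \eqref{eq:margin}, there is a constant $c_3$ with $(1-c_3\eps)\pi_f\in\cK$ for small $\eps$. Every $\eps$-lossless set for $\cK$ therefore contains $\pi_f'=(1-\eps)(1-c_3\eps)\pi_f$, and
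\[
\ell_\xi(\pi_f')=\sqrt\eps\,f(\xi)+O(\eps)
\]
uniformly on $\Xi\times\Omega$. Proposition~\ref{prop:factor} now gives \eqref{eq:approx} with error $c\sqrt\eps$. By Theorem~\ref{thm:core}, $r(\cK,\eps)+1>(c\sqrt\eps)^{-\kappa'}$, which proves the claim.
\end{proof}

\section{Receding horizon control with uncertainty}
\label{sec:5}

Consider an MPC scheme whose online problem is feasible exactly on a set $\cF$ of the form \eqref{eq:lmi}. This requires the measured state $\bar x$ to enter the constraints affinely, possibly after a change of variables. Strict inequalities at most double the size, since $P\succ0$ holds if and only if $\left(\begin{smallmatrix}P&I\\I&Z\end{smallmatrix}\right)\succeq0$ for some $Z$.

The scheme of \cite{source} is of this type. To see this, multiply its matrix variables by the cost bound $\nu$. The initial condition then reads
\[
\nu\widetilde P_0\succeq\begin{pmatrix}1\\ \bar x\end{pmatrix}\begin{pmatrix}1\\ \bar x\end{pmatrix}^{\!\top},
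\]
which is an LMI in $\bar x$ and $\nu\widetilde P_0$. The other conditions remain LMIs in $\nu$ and the scaled variables.

\begin{corollary}
\label{cor:mpc}
Consider the plant in the last part of Theorem~\ref{thm:param} or the plant in Theorem~\ref{thm:additive}, with the corresponding exponent $\kappa$. There is $\eps_0>0$ with the following property. If a scheme of the form \eqref{eq:lmi} and of size $r$ is recursively feasible, satisfies the constraints robustly, and is feasible on $(1-\eps)\cS_\infty$, then
\[
\eps\ge\min\{\eps_0,\,r^{-1/\kappa}\}.
\]
\end{corollary}
\begin{proof}
Recursive feasibility and robust constraint satisfaction imply $\cF\subseteq\cS_\infty$. Thus $\cF$ is $\eps$-lossless, and the respective theorem applies.
\end{proof}

Suppose that the size of a scheme grows polynomially in a tuning parameter, such as the prediction horizon or the degree of its multipliers. On these plants, its loss then cannot decay faster than an inverse power of that parameter. The corollary does not cover methods that build a different LMI for each measured state, such as branch and bound.

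\section{Conclusion}
\label{sec:6}

We have shown that the losslessness available without uncertainty cannot in general be restored by an LMI formulation, even approximately at polylogarithmic cost. For plants with sufficiently many parameters, constrained outputs and states, two uncertain steps generically force a size that is a power of $1/\eps$. Additive disturbances can have the same effect. The bounds are asymptotic, and the plants are large: Theorem~\ref{thm:param} needs about $3\cdot10^5$ states. It remains open how small such a plant can be and whether the optimal exponent grows without bound with the dimension.

\appendices

\section{A Taylor estimate for resolvents}
\label{app:1}

The next lemma uses the classical comparison of a bounded rational function with a Blaschke product, as in Bernstein inequalities for rational functions \cite{borwein}. Its bounds depend neither on $\lambda$ nor on the coefficients of $P$.

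\begin{lemma}
\label{lem:resolvent}
Let $P$ be a real symmetric $r\times r$ matrix polynomial in one variable, of degree at most $h$, with $P\succeq0$ on $\R$. Let $\lambda,\eta>0$ and $H=P(P+\lambda I)^{-1}$. For all $\sigma\in\R$ outside a set of measure at most $15hr\eta$, the Taylor polynomial $T$ of $H$ at $\sigma$ of any degree $m$ satisfies
\[
\|H(\sigma+t)-T(\sigma+t)\|\le6\,(|t|/\eta)^{m+1},\qquad|t|\le\eta/2 .
\]
\end{lemma}

\begin{proof}
The real polynomial $\det(P+\lambda I)$ has degree at most $hr$ and no real zeros. Let $a_1,\ldots,a_\nu$ be its zeros in the upper half-plane, counted with multiplicity, so that $\nu\le hr/2$. Set
\[
b(z)=\prod_{j=1}^\nu\frac{z-a_j}{z-\bar a_j},\qquad
g(\sigma)=\sum_{j=1}^\nu\frac{\operatorname{Im}a_j}{|\sigma-a_j|^2}.
\]
The rational function $bH$ has no poles in the closed upper half-plane. Its norm is at most one on $\R$, so it is also bounded at infinity. The maximum principle gives $\|bH\|\le1$ in this half-plane.

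Exclude all $\sigma$ with $g(\sigma)>1/(8\eta)$ or with $|\sigma-a_j|<2\eta$ for some $j$. Since $\int_\R g=\pi\nu$, the excluded set has measure at most $(8\pi+4)\nu\eta\le15hr\eta$.

For any other $\sigma$, let $|z-\sigma|\le\eta$ and $\operatorname{Im}z\ge0$. Then $|z-a_j|\ge|\sigma-a_j|/2$, and hence
\[
\log\frac1{|b(z)|^2}=\sum_j\log\Bigl(1+\frac{4\operatorname{Im}z\operatorname{Im}a_j}{|z-a_j|^2}\Bigr)\le16\eta g(\sigma)\le2 .
\]
Thus $\|H(z)\|\le3$. By conjugation, $H$ is holomorphic and obeys this bound on the whole disc $|z-\sigma|\le\eta$. Its $j$th Taylor coefficient therefore has norm at most $3\eta^{-j}$, and summing the tail proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:core}}
\label{app:2}

Suppose that \eqref{eq:approx} holds with $r\le\eps^{-\kappa}$ for arbitrarily small $\eps$. The letter $c$ denotes constants that depend only on $h$ and $M$, and $\|\cdot\|_F$ is the Frobenius norm.

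\emph{Step 1: Normalization.} The functions $f_{\Theta,\tau}$ are uniformly Lipschitz on $\Xi$. Partition $\Xi$ into finitely many small boxes, and replace $Q$ on each box by its value at one point of that box. Then $Q$ is measurable and takes finitely many values, and \eqref{eq:approx} holds with $2\eps$.

We now rescale the factors, in the spirit of \cite{bdp}. Compress all matrices to the sum of the ranges of the $Q(\xi)$. This space is nonzero for small $\eps$, because $M\ne0$. Let $\bar Q\succ0$ maximize the determinant over the convex hull of the values of $Q$. Replace $Q$ by $\bar Q^{-1/2}Q\bar Q^{-1/2}$ and $Y$ by $\bar Q^{1/2}Y\bar Q^{1/2}$, so that the maximizer becomes $I$.

The derivative of $\log\det$ at $I$ in the direction $Q(\xi)-I$ is nonpositive. Moreover, $\tr Y$ is a convex combination of the numbers $\tr(Q(\xi)Y)$. Therefore
\begin{equation}
\tr Q(\xi)\le r,\qquad\tr Y(\Theta,\tau)\le c .
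\label{eq:normal}
\end{equation}
We pad with zeros to keep the order equal to $r$.

\emph{Step 2: Smoothing.} Extend $Q$ by zero outside $\Xi$, and define
\[
G_\Theta(t):=\int_{[0,1]^p}Q(t+\Theta s,s)\,ds\succeq0,\qquad t\in\R^6.
\]
For $t\in[-1,1]^6$, the point $(t+\Theta s,s)$ lies in $\Xi$, and $f_{\Theta,\tau}$ equals $M(t-\tau)$ there. Consequently,
\begin{equation}
\bigl|\tr\bigl(G_\Theta(t)Y(\Theta,\tau)\bigr)-M(t-\tau)\bigr|\le2\eps
\label{eq:averaged}
\end{equation}
for all $t,\tau\in[-1,1]^6$.

We choose $\Theta$ by the standard Fourier argument for the smoothness of typical projections \cite{mattila}. Averaging over subspaces also underlies the lower bound of \cite{klartagregev}. The Fourier transforms of $G_\Theta$ and $Q$ satisfy
\[
\widehat G_\Theta(\omega)=\widehat Q(\omega,-\Theta^\top\omega).
\]
Let $\Theta$ be uniformly distributed on $[0,1]^{6\times p}$. For $\omega\ne0$, the $p$ entries of $\Theta^\top\omega$ are independent, and each has a density bounded by $1/\max_i|\omega_i|$. Tonelli's and Plancherel's theorems and \eqref{eq:normal} give
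\[
\mathbb E\int_{\R^6}|\omega|^p\|\widehat G_\Theta(\omega)\|_F^2\,d\omega\le c\int_{\R^{6+p}}\|\widehat Q\|_F^2\le cr^2 .
\]
Fix a $\Theta$ for which the integral over $\omega$ is at most $cr^2$, and write $G=G_\Theta$ and $Y_\tau=Y(\Theta,\tau)$.

We also have $\|\widehat G\|_F\le cr$. Since $2h-p=-7$, the function $|\omega|^{2h-p}$ is integrable outside the unit ball of $\R^6$. The Cauchy--Schwarz inequality thus yields
\[
\int_{\R^6}(1+|\omega|)^h\|\widehat G(\omega)\|_F\,d\omega\le cr .
\]
After a change on a null set, $G$ is therefore $h$ times continuously differentiable on $\R^6$, and its derivatives of orders $0,\ldots,h$ are bounded by $cr$. By continuity, $G\succeq0$ and \eqref{eq:averaged} remain valid.

\emph{Step 3: A polynomial factor.} Let $G_0$ be the Taylor polynomial of $G$ at zero of degree $h-1$. Then $\|G(t)-G_0(t)\|\le c_1r|t|^h$ on $\R^6$ for a constant $c_1$. Since $h$ is even,
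\[
P(t):=G_0(t)+c_1r|t|^hI
\]
is a polynomial of degree $h$. It satisfies
\[
0\preceq G(t)\preceq P(t)\preceq G(t)+2c_1r|t|^hI\qquad\text{on }\R^6.
\]
Set $\rho=(\eps/r)^{1/h}$. For $|t|,|\tau|\le\rho$ and small $\eps$, \eqref{eq:normal}, \eqref{eq:averaged} and $r\le\eps^{-1/4}$ give
\begin{equation}
\begin{gathered}
|\tr(P(t)Y_\tau)-M(t-\tau)|\le c\eps,\\
\|P(t)\|\le cr\le\eps^{-1/2}.
\end{gathered}
\label{eq:poly}
\end{equation}

\emph{Step 4: A sum of rational squares.} Let $\theta\in(0,1]$ be a constant to be chosen below. Put $\lambda_j=\eps(1+\theta)^j$, and let $J$ be the first index with $\lambda_J\ge\eps^{-2}$. Then $J=O(\log(1/\eps))$ and $\sum_{j<J}\theta\lambda_j\le2\eps^{-2}$. For $x\ge0$, define
\[
\phi(x):=\sum_{j=0}^{J-1}\theta\lambda_j\Bigl(\frac{x}{x+\lambda_j}\Bigr)^2 .
\]
The $j$th term equals $x^2/(x+\lambda_j)-x^2/(x+\lambda_{j+1})$ times a factor in $[1,1+\theta]$. Telescoping shows that
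\begin{equation}
x-2\eps\le\phi(x)\le(1+\theta)x,\qquad0\le x\le\eps^{-1/2}.
\label{eq:phi}
\end{equation}

Let $H_j=P(P+\lambda_jI)^{-1}$. Collect the entries of the matrices
\[
\sqrt{\theta\lambda_j}\,H_j(t)\,Y_\tau^{1/2},\qquad j=0,\ldots,J-1,
\]
in one vector $F_\tau(t)$. Then $|F_\tau(t)|^2=\tr(\phi(P(t))Y_\tau)$. By \eqref{eq:normal}, \eqref{eq:poly} and \eqref{eq:phi},
\begin{equation}
\bigl||F_\tau(t)|^2-M(t-\tau)\bigr|\le c_2\bigl(\theta|t-\tau|^4+\eps\bigr)
\label{eq:F}
\end{equation}
for $|t|,|\tau|\le\rho$, where $c_2$ does not depend on $\theta$.

\emph{Step 5: Choice of constants.} By the assumption on $\kappa$,
\[
\gamma:=\frac14-\frac1h-\kappa\Bigl(1+\frac1h\Bigr)>0 .
\]
Fix an integer $m\ge4/\gamma$. The form $M$ lies outside the closed cone of sums of squares of degree at most $2m$, so a linear functional separates it from this cone. Evaluations at nonzero points of the unit ball span all linear functionals on the polynomials of degree at most $2m$. Hence there are finitely many $z_i\in\R^6$ with $0<|z_i|\le1$ and weights $\alpha_i\in\R$ such that
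\begin{equation}
\sum_i\alpha_iM(z_i)=-1,\qquad\sum_i\alpha_i\,g(z_i)^2\ge0
\label{eq:separate}
\end{equation}
for all polynomials $g$ of degree at most $m$. Choose $\theta$ and $K>0$ with
\begin{equation}
c_2(\theta+K^{-4})\sum_i|\alpha_i|\le\frac12 .
\label{eq:choice}
\end{equation}
None of these choices depends on $\eps$. Finally, set
\[
\beta=K\eps^{1/4},\qquad\eta=\rho\,\eps^{\gamma/2}/r .
\]
From $r\le\eps^{-\kappa}$, we obtain $\beta/\eta\le K\eps^{\gamma/2}$. For small $\eps$, it follows that $\beta\le\eta/2\le\rho/2$ and $(\beta/\eta)^{m+1}=O(\eps^2)$.

\emph{Step 6: Choice of the translate.} Let $T_{j,\tau}$ be the Taylor polynomial of $H_j$ at $\tau$ of degree $m$. For fixed $i$ and $j$, apply Lemma~\ref{lem:resolvent} on each line parallel to $z_i$, parametrized by arc length. On each such line, the inequality
\begin{equation}
\|(H_j-T_{j,\tau})(\tau+\beta z_i)\|\le6(\beta/\eta)^{m+1}
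\label{eq:taylor}
\end{equation}
fails only for $\tau$ in a set of length at most $15hr\eta$. By Fubini's theorem, it fails on at most a fraction $cr\eta/\rho=c\eps^{\gamma/2}$ of the ball $|\tau|\le\rho/2$. There are $O(\log(1/\eps))$ pairs $(i,j)$. For small $\eps$, some $\tau$ in this ball thus satisfies \eqref{eq:taylor} for all of them.

Fix this $\tau$, and let $\widetilde F$ be obtained from $F_\tau$ by replacing each $H_j$ with $T_{j,\tau}$. The entries of $\widetilde F$ are polynomials of degree at most $m$. At the points $t_i=\tau+\beta z_i$, which satisfy $|t_i|\le\rho$, we have
\[
|\widetilde F(t_i)-F_\tau(t_i)|\le\sqrt{2\eps^{-2}\tr Y_\tau}\;O(\eps^2)=O(\eps)=o(\beta^2).
\]
Since $M(t_i-\tau)=\beta^4M(z_i)$ and $\eps=K^{-4}\beta^4$, \eqref{eq:F} now gives
\[
\bigl|\beta^{-4}|\widetilde F(t_i)|^2-M(z_i)\bigr|\le c_2(\theta+K^{-4})+o(1).
\]
The function $z\mapsto\beta^{-4}|\widetilde F(\tau+\beta z)|^2$ is a sum of squares of polynomials of degree at most $m$. Therefore \eqref{eq:separate} and \eqref{eq:choice} imply
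\[
0\le\sum_i\alpha_i\,\beta^{-4}|\widetilde F(t_i)|^2\le-1+\frac12+o(1),
\]
which is a contradiction for small $\eps$. \hfill$\blacksquare$

\end{document}
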